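# Sharp thresholds for second-order sufficient conditions in the sparse control of viscous Cahn–Hilliard systems with logarithmic potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colli, Sprekels and Tröltzsch proved second-order sufficient optimality conditions for a three-dimensional viscous Cahn–Hilliard system with logarithmic potential and bounded forcing. Their proof rests on the strict separation of the state from the pure phases. We determine how singular the forcing $w$ may be. The decisive quantity is an asymptotic weak-$L^{3/2}$ norm $\Lambda$ of $\exp(|\mu+w|/c_1)$, where $\mu$ is the chemical potential and $c_1$ is the entropy coefficient. We consider forcing data in every $L^p$, $p<\infty$, and states that avoid the pure phases on the lateral boundary. We find explicit constants $\Lambda_1<\Lambda_2$ such that separation holds for $\Lambda<\Lambda_1$, while the sufficient conditions remain valid for $\Lambda<\Lambda_2$. Both statements fail at the respective constant and above it. For bounded controls, the boundedness of the initial forcing $w_0$ can be replaced by $\exp(|w_0|/c_1)\in L^p$ for all $p<3/2$, but not by this condition for a single $p<3/2$. The counterexamples use control bounds that depend on space and time.

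## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a bounded domain with $C^2$ boundary $\Gamma$, let $T>0$, and put $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. We consider the following problem from [5].

**(CP)** Minimize
$$\mathcal J(\varphi,u)=\frac{b_1}2\iint_Q|\varphi-\varphi_Q|^2+\frac{b_2}2\int_\Omega|\varphi(T)-\varphi_\Omega|^2+\frac{b_3}2\iint_Q|u|^2+\kappa G(u)=:J(\varphi,u)+\kappa G(u),\tag{1.1}$$
where $G(u)=\|u\|_{L^1(Q)}$, over $\mathcal U_{\rm ad}=\{u:\underline u\le u\le\overline u\text{ a.e. in }Q\}$, subject to
$$\partial_t\varphi-\Delta\mu=0\quad\text{in }Q,\tag{1.2}$$
$$\tau\partial_t\varphi-\Delta\varphi+f'(\varphi)=\mu+w\quad\text{in }Q,\tag{1.3}$$
$$\gamma\partial_tw+w=u\quad\text{in }Q,\tag{1.4}$$
$$\partial_{\mathbf n}\mu=\partial_{\mathbf n}\varphi=0\ \text{ on }\Sigma,\qquad\varphi(0)=\varphi_0,\quad w(0)=w_0.\tag{1.5}$$
Here $\varphi$ is the order parameter, $\mu$ the chemical potential, and $w$ the forcing generated by the control $u$. The potential is logarithmic:
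$$f'(s)=\beta(s)-2c_2s,\qquad\beta(s):=c_1\ln\frac{1+s}{1-s},\qquad|s|<1.\tag{1.6}$$

The main result of [5] states that a stationary control is locally optimal in $L^2(Q)$ if the second variation is positive on the small critical cone of Casas, Ryll and Tröltzsch [2]. The state system is well posed for square integrable $w_0$ and $u$. The optimality theory, however, assumes that both are bounded. This yields the separation property $\max_{\overline Q}|\varphi|<1$, after which the singularity of $f$ plays no role.

Separation likewise underlies the second-order analyses for Allen–Cahn systems [3, 14], for boundary control of the viscous Cahn–Hilliard equation [6], and for tumor growth models [15]. In the nonviscous case [4], the lack of a separation result is the stated reason for excluding logarithmic potentials. We ask whether separation is needed at all, and where the sufficient conditions cease to be true.

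For a control $u^*$ with state $(\varphi^*,\mu^*,w^*)$, define
$$\Lambda(u^*):=\sup_{0<t'<T}\ \limsup_{\lambda\to\infty}\ \operatorname*{ess\,sup}_{t\in(t',T)}\ e^{\lambda/c_1}\Big(\frac3{4\pi}\big|\{|\mu^*(t)+w^*(t)|>\lambda\}\big|\Big)^{2/3}.\tag{1.7}$$
The normalization assigns the value $\Lambda$ to the singularity $c_1\ln(\Lambda/|x|^2)$. The sum $\mu^*+w^*$ is the natural object: adding a constant to $u^*$ shifts $w^*$ and $\mu^*$ in opposite directions and leaves $\varphi^*$ unchanged. Put
$$\Lambda_1:=\frac{12}{c_1}\,e^{1-2c_2/c_1},\qquad\Lambda_2:=\frac8{9c_1}\,e^{27/2-2c_2/c_1},\tag{1.8}$$
so that $\Lambda_2/\Lambda_1\approx2\cdot10^4$. Under the assumptions of Section 2 we prove the following.

1. Suppose that $|\varphi^*|<1$ on $\overline\Sigma$. If $\Lambda(u^*)<\Lambda_1$, then the state is separated (Theorem 3.5). If only $\Lambda(u^*)<\Lambda_2$, then it may reach the pure phases, but the sufficient conditions of [5] remain valid (Theorem 4.2).
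2. Every finite value $\Lambda\ge\Lambda_1$ is attained by a state that is not separated. Every finite value $\Lambda\ge\Lambda_2$ is attained by a stationary control whose second variation is uniformly positive on an infinite-dimensional critical cone, and which is not locally optimal even in $L^\infty(Q)$ (Theorem 5.1).
3. For bounded controls, the sufficient conditions hold if $e^{|w_0|/c_1}\in L^p(\Omega)$ for all $p<3/2$, with no hypothesis on the state (Corollary 4.3). No single exponent $p<3/2$ suffices (Theorem 5.1).

In the counterexamples, $\gamma$ is constant, and the bounds $\underline u$ and $\overline u=\underline u+1$ depend on $(x,t)$.

The constants have a simple origin. A contact profile $1-\varphi^*=A|x|^2$ corresponds to
$$\Lambda=\Phi(A):=\frac2A\,e^{(6A-2c_2)/c_1},$$
and $\min\Phi=\Phi(c_1/6)=\Lambda_1$. The linearized and adjoint states then behave like $|x|^\alpha$, where $\alpha(\alpha+1)=c_1/A$. The second variation contains the integral of $|x|^{3\alpha-4}$, which converges exactly when $\alpha>1/3$. This means $A<9c_1/4$, and $\Phi(9c_1/4)=\Lambda_2$. The main work is to show that no nonradial or time-dependent configuration does worse than this profile.

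Several of our tools are known. Inequality (2.4) is of Brezis–Strauss type [1]. Gaussian energy estimates are classical, see [12, 16], where [16] treats inverse-square potentials. The estimate on spheres in Lemma 3.3 is an elementary case of the spectral bounds studied in [7]. The last step towards sufficiency is the argument of [2]. The failure of sufficient conditions through a gradient that is positive but very small goes back to examples of Dunn [8].

Section 2 contains the assumptions and the basic estimates. Section 3 analyzes the state and the linearized system near the pure phases. The optimality conditions are proved in Section 4, and the counterexamples are constructed in Section 5.

We write $H=L^2(\Omega)$, $V=H^1(\Omega)$ and $W=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$. The subspaces of $H$ and $V$ with zero mean value are $H_0$ and $V_0$. On $V$, the symbol $\Delta$ denotes the weak Neumann Laplacian. The inverse of $-\Delta$ on elements with zero mean is $\mathcal N$, and $\mathcal B:=\tau I+\mathcal N$. Positive constants $c,C$ may change from line to line. They may depend on the data and on the reference control $u^*$.

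## 2 General assumptions and the state system

We assume throughout:

**(A1)** $f'$ is given by (1.6), with $c_1>0$ and $c_2\ge0$.

**(A2)** $\tau>0$, $\gamma\in L^\infty(\Omega)$ with $\gamma\ge\gamma_0>0$, and $\varphi_0\in W$ with $\max_{\overline\Omega}|\varphi_0|<1$.

**(A3)** $w_0\in L^p(\Omega)$ and $\underline u,\overline u\in L^\infty(0,T;L^p(\Omega))$ for every $p<\infty$, and $\underline u\le\overline u$.

**(A4)** $b_1,b_2\ge0$, $b_3,\kappa>0$, $\varphi_Q\in L^2(Q)$ and $\varphi_\Omega\in V$.

We use the following result from [5, Thms. 2.2 and 2.4].

**Theorem 2.1.** *For every $u\in L^2(Q)$, the system (1.2)–(1.5) has a unique solution with $\varphi\in H^1(0,T;H)\cap L^2(0,T;W)$, $\mu\in L^2(0,T;W)$, $w\in H^1(0,T;H)$ and $|\varphi|<1$ almost everywhere. For $u$ in a bounded subset of $L^2(Q)$, $\varphi$ is bounded in $W^{1,\infty}(0,T;H)\cap H^1(0,T;V)\cap L^\infty(0,T;W)$, and $\mu$ is bounded in $L^\infty(0,T;W)\subset L^\infty(Q)$. Moreover,*
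$$\|\varphi_1-\varphi_2\|_{C^0([0,T];H)\cap L^2(0,T;V)}\le C\|u_1-u_2\|_{L^2(Q)}.\tag{2.1}$$

By [13, Sect. 8, Cor. 4], bounded sets of controls yield relatively compact sets of states in $C^0(\overline Q)$. Hence $u\mapsto\varphi$ is continuous from $L^2(Q)$ into $C^0(\overline Q)$. We can also fix $t_0\in(0,T/2)$ such that all admissible states are uniformly separated from $\pm1$ on $\overline\Omega\times[0,2t_0]$. Finally,
$$w(t)=e^{-t/\gamma}w_0+(\mathcal Ku)(t),\qquad(\mathcal Ku)(t):=\frac1\gamma\int_0^te^{-(t-s)/\gamma}u(s)\,ds.\tag{2.2}$$
Thus $w$ and $\partial_tw$ are bounded in $L^\infty(0,T;L^p(\Omega))$ for every $p<\infty$, uniformly on $\mathcal U_{\rm ad}$.

**Lemma 2.2.** *Uniformly for $u\in\mathcal U_{\rm ad}$, we have*
$$\|\partial_t\varphi\|_{L^\infty(\Omega\times(t_0,T))}\le C,\qquad\|\beta(\varphi)\|_{L^\infty(0,T;L^p(\Omega))}\le C_p\quad(p<\infty),\tag{2.3}$$
*and, for a.e. $t\in(t_0,T)$ and all $\lambda\ge0$,*
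$$\int_\Omega\big(|\beta(\varphi(t))|-\lambda\big)^+\le\int_\Omega\big(|\mu(t)+w(t)|+C-\lambda\big)^+.\tag{2.4}$$

*Proof.* Let $D_s$ be the forward difference quotient in time with step $s$. Put
$$z=D_s\varphi,\qquad m(t)=\frac1s\int_t^{t+s}\mu,\qquad y=\tau z-m.$$
Then $\Delta m=z$ and $|m|\le K:=\|\mu\|_{L^\infty(Q)}$. From (1.3) we obtain
$$\partial_ty-\tau^{-1}\Delta y+D_s\beta(\varphi)=F:=(2c_2+\tau^{-1})z+D_sw.$$
Here $F$ is bounded in $L^\infty(0,T-s;H)$ and $y(0)$ is bounded in $H$.

Let $\bar y\ge0$ solve $\partial_t\bar y-\tau^{-1}\Delta\bar y=|F|$ with $\bar y(0)=|y(0)|$. The Neumann heat semigroup maps $H$ into $L^\infty(\Omega)$ with norm at most $Ct^{-3/4}$, so $\bar y\le Ct^{-3/4}$. Where $\pm y>\bar y+K$, we have $\pm z>0$ and hence $\pm D_s\beta(\varphi)\ge0$. Testing with $(\pm y-\bar y-K)^+$ therefore gives $|y|\le\bar y+K$. Letting $s\searrow0$ proves the first bound.

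For a.e. $t>t_0$ we now have $-\Delta\varphi+\beta(\varphi)=F_0$ with $|F_0|\le|\mu+w|+C$. Test this equation with nondecreasing Lipschitz functions of $\varphi$ that approximate $\operatorname{sign}(\varphi)\mathbf 1_{\{|\beta(\varphi)|>\lambda\}}$. This gives (2.4). Integration against $\lambda^{p-2}\,d\lambda$ yields the second bound in (2.3) for $t>t_0$. For $t\le t_0$ it follows from the choice of $t_0$. ∎

**Theorem 2.3.** *Let $\underline u,\overline u\in L^\infty(Q)$, and let $e^{|w_0|/c_1}\in L^p(\Omega)$ for every $p<3/2$. Then the admissible states are uniformly separated from $\pm1$ on $\overline Q$, and $\Lambda(u)=0$ for all $u\in\mathcal U_{\rm ad}$.*

*Proof.* For $t\ge t'>0$, (2.2) gives $|w(t)|\le e^{-t'/\|\gamma\|_\infty}|w_0|+C$. So $e^{|\mu+w|/c_1}$ is bounded in $L^\infty(t',T;L^p(\Omega))$ for some $p>3/2$ that depends on $t'$. Hence $\Lambda(u)=0$.

Take $t'=t_0$. Since $|\beta(\varphi)|\ge-c_1\ln(1-|\varphi|)$, inequality (2.4) implies
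$$|\{1-|\varphi(t)|<s\}|\le Cs^p\quad\text{for a.e. }t>t_0.$$
Choose $\alpha<1$ with $3/(1+\alpha)<p$. By (2.3) and elliptic regularity, $\varphi(t)$ is bounded in $C^{1,\alpha}(\overline\Omega)$ for $t>t_0$. Let $x_0$ maximize $|\varphi(t)|$, and put $s_*=1-|\varphi(x_0,t)|$. The gradient vanishes at $x_0$; if $x_0\in\Gamma$, this uses the Neumann condition. Thus $1-|\varphi(t)|\le s_*+C|x-x_0|^{1+\alpha}$. It follows that $s^{3/(1+\alpha)}\le Cs^p$ for all $s\in(s_*,1]$, which forces $s_*\ge c$. ∎

We next discuss the linear systems that will occur. A measurable function $b\ge0$ on $Q$ has the *Hardy property* if
$$\int_\Omega b(t)y^2\le C\|y\|_V^2\quad\text{for all }y\in V\text{ and a.e. }t.\tag{2.5}$$
For such $b$, for $v\in L^2(0,T;V^*)$, and for an initial value $\xi(0)\in H_0$, the system
$$\partial_t\xi-\Delta\eta=0,\qquad\tau\partial_t\xi-\Delta\xi+(b-2c_2)\xi=\eta+v\tag{2.6}$$
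has a unique solution $\xi\in H^1(0,T;V^*)\cap L^2(0,T;V_0)$, $\eta\in L^2(0,T;V)$, which depends continuously on $v$ and $\xi(0)$. Indeed, on test functions in $V_0$ it reads $\mathcal B\partial_t\xi-\Delta\xi+(b-2c_2)\xi=v$. Lions' theorem [10] applies in $H_0$ with the equivalent inner product $(\mathcal B\cdot,\cdot)_H$. The mean value of $\eta$ is recovered by testing with $1$.

We will read the second equation in (2.6) as
$$\tau\partial_t\xi-\Delta\xi+b\xi=F,\qquad F:=\eta+v+2c_2\xi.\tag{2.7}$$
Whenever we speak of a solution of (2.6) or (2.7), we assume that $b$ satisfies (2.5) or that $b\xi\in L^2(Q)$. The following comparison principle then holds for $F\in L^2(Q)$. If $0\le b_0\le b$ with $b_0$ bounded, and $\bar\xi$ solves (2.7) with the data $b_0,|F|,|\xi(0)|$, then $|\xi|\le\bar\xi$. To see this, test with $(\pm\xi-\bar\xi)^+$.

**Lemma 2.4.** *Let $(\xi,\eta)$ solve (2.6) with $0\le b\in L^\infty(0,T;L^1(\Omega))$ and $v\in L^\infty(0,T;H)$. Then*
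$$\|F(t)\|_H\le C\big(\|\xi(t)\|_{L^\infty(\Omega)}+\|v(t)\|_H\big)\quad\text{for a.e. }t.\tag{2.8}$$
*If $\xi(0)=0$, then $\|\xi\|_{L^\infty(Q)}+\|F\|_{L^\infty(0,T;H)}\le C\|v\|_{L^\infty(0,T;H)}$. The constants depend on $b$ only through its norm in $L^\infty(0,T;L^1(\Omega))$.*

*Proof.* We have $\eta-\tau\Delta\eta=-\Delta\xi+(b-2c_2)\xi-v$. Testing with $(I-\tau\Delta)^{-1}\eta\in W\subset L^\infty(\Omega)$ gives (2.8). If $\xi(0)=0$, comparison with $b_0=0$ gives
$$\|\xi(t)\|_{L^\infty(\Omega)}\le C\int_0^t(t-s)^{-3/4}\|F(s)\|_H\,ds.$$
The right-hand side belongs to $L^2(0,T)$. We conclude by (2.8) and the singular Gronwall lemma [9, Lemma 7.1.1]. ∎

## 3 Estimates near the pure phases

In this section we fix $u^*\in\mathcal U_{\rm ad}$ such that
$$\Lambda:=\Lambda(u^*)<\infty\qquad\text{and}\qquad|\varphi^*|<1\ \text{ on }\overline\Sigma.\tag{3.1}$$
We put
$$\psi:=1-|\varphi^*|,\qquad a:=\beta'(\varphi^*),\qquad\omega:=\lim_{s\searrow0}\ \tau\|\partial_t\varphi^*\|_{L^\infty(\{\psi<s\})}.$$
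Then $c_1/\psi\le a\le2c_1/\psi$. For small $s$, the set $\{\psi\le s\}$ is a compact, possibly empty, subset of $\Omega\times(2t_0,T]$. Hence $\omega<\infty$ by (2.3). We will see below that $\omega=0$.

**Lemma 3.1.** *For a.e. $t$ and all $s>0$,*
$$|\{\psi(t)<s\}|\le Cs^{3/2}.\tag{3.2}$$
*The function $a$ has the Hardy property, and $\xi=\partial_t\varphi^*$ solves (2.6) with $b=a$ and $v=\partial_tw^*$.*

*Proof.* By (1.7), the right-hand side of (2.4) is at most $Ce^{-3\lambda/(2c_1)}$ for large $\lambda$. This gives (3.2), so $a$ is bounded in $L^\infty(0,T;L^{3/2,\infty}(\Omega))$. The embedding $V\subset L^{6,2}(\Omega)$ and Hölder's inequality in Lorentz spaces [11] yield (2.5).

In particular, $a\,\partial_t\varphi^*\in L^1(Q)\cap L^2(0,T;V^*)$. Truncating $\beta$ and using dominated convergence, we find $\partial_t\beta(\varphi^*)=a\,\partial_t\varphi^*$. We may therefore differentiate the state system in time. ∎

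Let $M(\rho)=M(\rho;x_0,t)$ denote the mean value of $\psi(t)$ over the sphere $\partial B_\rho(x_0)$, with $M(0)=\psi(x_0,t)$.

**Lemma 3.2.** *Let $\Lambda'>\Lambda e^{\omega/c_1}$. There are $\delta_0,\rho_0>0$ such that, whenever $\psi(x_0,t)<\delta_0$, we have $\overline{B_{\rho_0}(x_0)}\subset\Omega$ and*
$$M(\rho)\le M(0)+\int_0^\rho s\Big(1-\frac s\rho\Big)\Big(c_1\ln\frac{\Lambda'M(s)}{2s^2}+2c_2\Big)ds\quad\text{for }0<\rho\le\rho_0.\tag{3.3}$$
*If, in addition, $A\ge c_1/2$ and $\Phi(A)\ge\Lambda'$, then*
$$M(\rho)\le\big(\sqrt{\psi(x_0,t)}+\sqrt A\,\rho\big)^2\quad\text{for }0<\rho\le\rho_0.\tag{3.4}$$

*Proof.* Write $\Lambda'=\Lambda''e^{(\omega+\varepsilon)/c_1}$ with $\Lambda''>\Lambda$ and $\varepsilon>0$. For small $\delta_0,\rho_0$, uniform continuity makes $\psi(t)$ as small as we like on $B_{\rho_0}(x_0)$. In particular, $\varphi^*(t)$ has one sign there. For a.e. $t$, equation (1.3) then gives
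$$\Delta\psi\le c_1\ln(\psi/2)+|\mu^*+w^*|+2c_2+\omega+\varepsilon\quad\text{in }B_{\rho_0}(x_0).$$

By (1.7), the high superlevel sets of $|\mu^*+w^*|(t)$ have no larger measure than those of $c_1\ln(\Lambda''/|x|^2)$. With $\lambda=c_1\ln(\Lambda''/\rho^2)$ and $\rho_0$ small, this yields
$$\int_{B_\rho(x_0)}|\mu^*+w^*|\le\lambda|B_\rho|+\int_\Omega(|\mu^*+w^*|-\lambda)^+\le\int_{B_\rho(0)}c_1\ln\frac{\Lambda''}{|x|^2}\,dx.$$
The divergence theorem and Jensen's inequality on spheres now give
$$\rho^2M'(\rho)\le\int_0^\rho s^2\Big(c_1\ln\frac{\Lambda'M(s)}{2s^2}+2c_2\Big)ds.$$
Integration proves (3.3) for a.e. $t$. Continuity and Fatou's lemma extend it to every $t$.

Let $\widetilde M(s)=(k+\sqrt A\,s)^2$ with $k>\sqrt{M(0)}$. The condition $\Phi(A)\ge\Lambda'$ means that $6A\ge c_1\ln(\Lambda'A/2)+2c_2$. Since $A\ge c_1/2$, we obtain
$$s^{-2}(s^2\widetilde M')'=6A+\frac{4\sqrt A\,k}s\ge6A+2c_1\ln\Big(1+\frac k{\sqrt A\,s}\Big)\ge c_1\ln\frac{\Lambda'\widetilde M}{2s^2}+2c_2.$$
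So $\widetilde M$ satisfies the reverse of (3.3), and $\widetilde M(0)>M(0)$. There can thus be no first radius at which $M=\widetilde M$. Letting $k\searrow\sqrt{M(0)}$ gives (3.4). ∎

Estimate (3.4) controls only spherical means. The next lemma shows that they suffice. Let $g_s(x)=(4\pi s)^{-3/2}e^{-|x|^2/(4s)}$.

**Lemma 3.3.** *Let $0<\ell'<\ell\le2$. There is $C_*=C_*(\ell,\ell')$ with the following property. Let $R>0$, and let $b>0$ be continuous on $B_{\rho_0}(0)$. Suppose that the mean value of $1/b$ over each sphere $\partial B_\rho(0)$ is at most $(\rho+R)^2/\ell$. Then*
$$\int(|\nabla y|^2+by^2)\,g_s\ge\frac\alpha{2s}\Big(1-C_*\frac{\alpha R^2}s\Big)\int y^2g_s\tag{3.5}$$
*for all compactly supported $y\in H^1(B_{\rho_0}(0))$, all $s>0$, and all $\alpha>0$ with $\alpha(\alpha+1)\le\ell'$.*

*Proof.* Denote mean values over $\partial B_\rho(0)$ by $\langle\cdot\rangle$ and the tangential gradient by $\nabla_{\!\rm tan}$. The Poincaré inequality on the sphere and the Cauchy–Schwarz inequality give
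$$\langle|\nabla_{\!\rm tan}y|^2+by^2\rangle\ge\frac2{\rho^2}\big(\langle y^2\rangle-\langle y\rangle^2\big)+\frac{\langle y\rangle^2}{\langle1/b\rangle}\ge\frac\ell{(\rho+R)^2}\langle y^2\rangle.$$
The last step uses $\ell\le2$.

Choose $K\ge1$ with $c_*:=\ell-\ell'(1+1/K)^2>0$. Put $k=KR$ and $\chi(\rho)=\alpha(1-k/\rho)^+$. Expanding $\int(\partial_\rho y-\chi y/\rho)^2g_s\ge0$ and integrating by parts, we find
$$\int|\partial_\rho y|^2g_s\ge\int\Big(\frac\chi{2s}-\frac{\chi^2+\chi+\rho\chi'}{\rho^2}\Big)y^2g_s.$$
Now
$$\frac{\chi^2+\chi+\rho\chi'}{\rho^2}\le\frac{\ell'\,\mathbf 1_{\{\rho>k\}}}{\rho^2}\le\frac{\ell-c_*}{(\rho+R)^2},\qquad\frac{\alpha-\chi}{2s}\le\frac{\alpha k}{s(\rho+R)}\le\frac{c_*}{(\rho+R)^2}+\frac{\alpha^2k^2}{4c_*s^2}.$$
Adding the tangential and radial estimates gives (3.5) with $C_*=K^2/(2c_*)$. ∎

For $\delta,\sigma\in(0,1]$ we put
$$b_\sigma:=\frac{c_1}{(1+\delta)(\psi+\sigma)}\le a.$$

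**Lemma 3.4.** *Let $A\ge c_1/2$ with $\Phi(A)>\Lambda e^{\omega/c_1}$. Let $\delta\in(0,1]$ and $\alpha\in(0,1/2)$, and suppose that*
$$\alpha(\alpha+1)\le\ell'<\ell:=\frac{c_1}{(1+\delta)A},\qquad0<\theta<\frac\alpha2\Big(1-C_*\frac{\alpha\omega}A\Big).$$
*Let $\xi$ solve (2.7) on $(t',T)$ with $F\in L^2(Q)$ and $b\ge b_\sigma$. Then*
$$|\xi(t)|\le C(\psi(t)+\sigma)^\theta\Big((t-t')^{-\frac34-\theta}\|\xi(t')\|_H+\int_{t'}^t(t-s)^{-\frac34-\theta}\|F(s)\|_H\,ds\Big)\tag{3.6}$$
*almost everywhere, with $C$ independent of $\sigma\in(0,1]$ and $b$. The analogous estimate holds for the backward equation.*

Note that $\theta<1/4$, so the kernel in (3.6) is integrable.

*Proof.* We claim that every solution $0\le y\le1$ of $\tau\partial_ty-\Delta y+b_\sigma y=0$ in $\Omega\times(t_*-S,t_*]$ satisfies
$$y(x_0,t_*)\le C\Big(\frac{\psi(x_0,t_*)+\sigma}S\Big)^\theta.\tag{3.7}$$
Granting this, use the $H$–$L^\infty$ smoothing on the first half of a time interval and (3.7) on the second half. This proves (3.6) for $b=b_\sigma$ and $F=0$. Duhamel's formula and comparison give the general case.

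To prove (3.7), choose $\omega'>\omega$ with $\theta\le\frac\alpha2(1-C_*\alpha\omega'/A)$. Apply Lemma 3.2 with $\Lambda'=\Phi(A)$, and decrease $\delta_0$ so that $\tau|\partial_t\varphi^*|\le\omega'$ on $\{\psi<\delta_0\}$. Since $S\le T$, we may assume that $S\le\tau\delta_0/(2\omega')$. Put
$$s_0=\frac{\psi(x_0,t_*)+\sigma}{\omega'},\qquad s=s(t)=s_0+\frac{t_*-t}\tau.$$
We may also assume that $2\tau s_0\le S$, because (3.7) is trivial otherwise. Then $\psi(x_0,t)+\sigma\le\omega's(t)<\delta_0$ on the whole time interval. By (3.4), Lemma 3.3 applies to $b_\sigma(t)$ around $x_0$ with $R^2=\omega's/A$.

Let $\zeta\in C_c^\infty(B_{\rho_0}(x_0))$ satisfy $0\le\zeta\le1$ and $\zeta=1$ on $B_{\rho_0/2}(x_0)$. Center the Gaussian at $x_0$, and put $E(s)=\int(\zeta y(t))^2g_s\le1$. Since $\partial_sg_s=\Delta g_s$, we obtain
$$\frac{dE}{ds}\ge2\int\big(|\nabla(\zeta y)|^2+b_\sigma(\zeta y)^2\big)g_s-C\ge\frac{2\theta}sE-C.$$
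The constant accounts for the terms containing derivatives of $\zeta$. After an integration by parts they involve only $y^2$, $g_s$ and $\nabla g_s$, which are uniformly bounded on $\operatorname{supp}\nabla\zeta$. Integration up to $s_0+S/\tau$ gives $E(2s_0)\le C(s_0/S)^{2\theta}$.

Finally, repeat the computation on $(t_*-\tau s_0,t_*)$ with the kernel $g_{(t_*-t)/\tau}$, and drop the nonnegative term. Since $g_{s_0}\le2^{3/2}g_{2s_0}$, we get
$$y(x_0,t_*)^2\le2^{3/2}E(2s_0)+Cs_0.$$
This proves (3.7). The properties of $\psi$ that were used are invariant under time reversal. ∎

**Theorem 3.5.** *Assume (A1)–(A3) and (3.1).*

*(i) If $\Lambda<\Lambda_1$, then $\max_{\overline Q}|\varphi^*|<1$.*

*(ii) If $\Lambda<\Lambda_2$, then the conclusion of Lemma 3.4 holds for some $\delta\in(0,1]$ and some $\theta\in(1/6,1/4)$.*

*Proof.* We first show that $\omega=0$. Take $A$ large, $\delta=1$, and then $\alpha$ small. Lemma 3.4 applies with some $\theta>0$. By Lemma 3.1, (2.3) and (2.8), the function $\xi=\partial_t\varphi^*$ solves (2.7) with $b=a$ and $F\in L^\infty(t_0,T;H)$. Letting $\sigma\searrow0$ in (3.6), we find $|\partial_t\varphi^*|\le C\psi^\theta$ for $t\ge2t_0$. Hence $\omega=0$.

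(i) Suppose that $\psi(x_0,t)=0$, and take $\Lambda'\in(\Lambda,\Lambda_1)$. The number $A_0=\sup_{0<\rho\le\rho_0}M(\rho)/\rho^2$ is finite by (3.4) and positive by (3.3). Since $\int_0^\rho s(1-s/\rho)\,ds=\rho^2/6$, inequality (3.3) gives
$$6A_0\le c_1\ln(\Lambda'A_0/2)+2c_2.$$
This says that $\Phi(A_0)\le\Lambda'$, which contradicts $\min\Phi=\Lambda_1$.

(ii) Since $\Phi(9c_1/4)=\Lambda_2$, there is $A\in[c_1/2,9c_1/4)$ with $\Phi(A)>\Lambda$. For small $\delta$ we have $\ell>4/9$. We can thus choose $\alpha\in(1/3,1/2)$ with $\alpha(\alpha+1)<\ell$. As $\omega=0$, every $\theta\in(1/6,\alpha/2)$ is allowed in Lemma 3.4. ∎

## 4 The optimal control problem

We denote by $\widehat J$ and $\widehat{\mathcal J}=\widehat J+\kappa G$ the reduced cost functionals.

### 4.1 The adjoint system and the optimality conditions

In this subsection we only assume that $u^*\in\mathcal U_{\rm ad}$ and that $a=\beta'(\varphi^*)$ has the Hardy property. For $h\in L^2(Q)$, let $\xi^h$ solve (2.6) with $b=a$, $v=\mathcal Kh$ and $\xi^h(0)=0$. The adjoint system of [5] is
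$$\begin{gathered}-\partial_t(p+\tau q)-\Delta q+f''(\varphi^*)q=b_1(\varphi^*-\varphi_Q),\qquad-\Delta p=q,\qquad-\gamma\partial_tr+r=q,\\(p+\tau q)(T)=b_2(\varphi^*(T)-\varphi_\Omega),\qquad r(T)=0,\end{gathered}\tag{4.1}$$
with Neumann conditions for $p$ and $q$. After time reversal, $(q,\partial_tp)$ solves a system of the form (2.6), and $\mathcal Bq(T)$ is the projection of $b_2(\varphi^*(T)-\varphi_\Omega)$ onto $H_0$. So (4.1) has a unique variational solution $(p^*,q^*,r^*)$.

Let $\varphi$ be the state of $u^*+h$, and put
$$e=\varphi-\varphi^*,\qquad\mathcal R=\beta(\varphi)-\beta(\varphi^*)-ae.$$
Then $e$ solves (2.6) with $b=a$ and $v=\mathcal Kh-\mathcal R\in L^2(0,T;V^*)$. Test this system with $q^*$ and (4.1) with $e$, and note that $\iint_Qq^*\mathcal Kh=\iint_Qr^*h$. This gives the exact identity
$$\widehat J(u^*+h)-\widehat J(u^*)=\iint_Q(r^*+b_3u^*)h+\frac{b_1}2\iint_Qe^2+\frac{b_2}2\int_\Omega e(T)^2+\frac{b_3}2\iint_Qh^2-\iint_Qq^*\mathcal R.\tag{4.2}$$

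We now recall the conditions of [5]. The control $u^*$ is *stationary* if, for some $\lambda^*\in\partial G(u^*)$,
$$\iint_Q(r^*+\kappa\lambda^*+b_3u^*)(u-u^*)\ge0\quad\text{for all }u\in\mathcal U_{\rm ad}.\tag{4.3}$$
Put $\mathcal L(h)=\iint_Q(r^*+b_3u^*)h+\kappa G'(u^*,h)$, where $G'$ is the directional derivative. The *critical cone* is
$$C_{u^*}=\{h\in L^2(Q):\ h\ge0\text{ where }u^*=\underline u,\ \ h\le0\text{ where }u^*=\overline u,\ \ \mathcal L(h)=0\}.$$
The *second variation* is
$$\widehat J''(u^*)[h,h]=\mathcal Q(h)+b_3\|h\|_{L^2(Q)}^2,\qquad\mathcal Q(h):=\iint_Q\big(b_1-f'''(\varphi^*)q^*\big)|\xi^h|^2+b_2\int_\Omega|\xi^h(T)|^2,\tag{4.4}$$
whenever the integral converges absolutely. The coercivity condition is
$$\widehat J''(u^*)[h,h]>0\quad\text{for all }h\in C_{u^*}\setminus\{0\}.\tag{4.5}$$

### 4.2 Second-order sufficient optimality conditions

**Theorem 4.1.** *Assume (A1)–(A4). Let $u^*\in\mathcal U_{\rm ad}$ satisfy $\Lambda(u^*)<\Lambda_2$ and $|\varphi^*|<1$ on $\overline\Sigma$. Then $\mathcal Q$ is a bounded and weakly sequentially continuous quadratic form on $L^2(Q)$. Moreover,*
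$$\widehat J(u^*+h)=\widehat J(u^*)+\iint_Q(r^*+b_3u^*)h+\frac12\widehat J''(u^*)[h,h]+o\big(\|h\|_{L^2(Q)}^2\big)\tag{4.6}$$
*as $\|h\|_{L^2(Q)}\to0$ with $u^*+h\in\mathcal U_{\rm ad}$.*

*Proof.* Take $\delta$ and $\theta\in(1/6,1/4)$ from Theorem 3.5(ii). Write $\varepsilon=\|h\|_{L^2(Q)}$, so that $\|\mathcal Kh\|_{L^\infty(0,T;H)}\le C\varepsilon$.

**First estimate.** Lemma 2.4 and (3.6) with $\sigma\searrow0$ apply to $\xi^h$. The backward version of (3.6) applies to $q^*$, for which $F\in L^2(Q)$. We obtain
$$|\xi^h|\le C\varepsilon\psi^\theta,\qquad|q^*|\le k(t)\psi^\theta\quad\text{with some }k\in L^1(0,T).\tag{4.7}$$
Hence $|f'''(\varphi^*)q^*||\xi^h|^2\le C\varepsilon^2k(t)\psi^{3\theta-2}$. Since $2-3\theta<3/2$, estimate (3.2) shows that $\mathcal Q$ is bounded. It also shows that the contribution of $\{\psi<s\}$ to the singular integral tends to zero as $s\searrow0$, uniformly for $\varepsilon\le1$.

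The operator $\mathcal K$ is compact from $L^2(Q)$ into $L^2(0,T;V^*)$. Therefore $h\mapsto\xi^h$ is compact into $C^0([0,T];H)$, and $\mathcal Q$ is weakly sequentially continuous.

**Second estimate.** Let $u^*+h\in\mathcal U_{\rm ad}$. The difference $e$ also solves (2.6) with $v=\mathcal Kh$ and
$$b=\int_0^1\beta'(\varphi^*+se)\,ds\ge\frac{c_1}{\psi+|e|}.$$
Put $m=1+|\beta(\varphi)|+|\beta(\varphi^*)|$. Distinguishing the cases $|e|\le\psi/2$ and $|e|>\psi/2$, we find
$$b\le\frac{Cm}\psi,\qquad|\mathcal R|\le Cm\min\Big\{\frac{|e|}\psi,\frac{e^2}{\psi^2}\Big\}.\tag{4.8}$$
By (2.3) and (3.2), $b$ is bounded in $L^\infty(0,T;L^1(\Omega))$, independently of $h$. Lemma 2.4 gives $\|e\|_{L^\infty(Q)}+\|F\|_{L^\infty(0,T;H)}\le C\varepsilon$.

Let $\sigma_e\ge0$ be the least number such that $|e|\le\delta(\psi+\sigma_e)$ on $\overline Q$. For small $\varepsilon$ we have $\sigma_e<1$, and $b\ge b_\sigma$ for all $\sigma>\sigma_e$. By (3.6) and continuity,
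$$|e|\le C\varepsilon(\psi+\sigma_e)^\theta\quad\text{on }\overline Q.$$
If $\sigma_e>0$, evaluate this at a point where $|e|=\delta(\psi+\sigma_e)$. We get $\sigma_e^{1-\theta}\le C\varepsilon$. In either case,
$$|e|\le C\varepsilon(\psi+\sigma)^\theta\quad\text{with }\sigma:=\varepsilon^{1/(1-\theta)}.\tag{4.9}$$

**Third estimate.** On $\{\psi\ge\sigma\}$, (4.9) gives $e^2/\psi^2\le C\varepsilon^2\psi^{2\theta-2}$. On $\{\psi<\sigma\}$, it gives
$$\frac{|e|}\psi\le\frac{C\varepsilon^2\sigma^{2\theta-1}}\psi\le C\varepsilon^2\psi^{2\theta-2}.$$
Thus, by (4.7) and (4.8),
$$|q^*\mathcal R|\le C\varepsilon^2k(t)\,m\,\psi^{3\theta-2}\quad\text{a.e. in }Q.$$
By (2.3), (3.2) and Hölder's inequality, $\varepsilon^{-2}\iint_{\{\psi<s\}}|q^*\mathcal R|$ tends to zero as $s\searrow0$, uniformly in $h$.

**Conclusion.** From (4.8) we also get $|\mathcal R|\le Cm\,\varepsilon^{9/8}\psi^{-9/8}$. Since $\frac98\cdot\frac65<\frac32$, the norm of $\mathcal R$ in $L^\infty(0,T;L^{6/5}(\Omega))\subset L^2(0,T;V^*)$ is at most $C\varepsilon^{9/8}$. The function $e-\xi^h$ solves (2.6) with $b=a$ and $v=-\mathcal R$. Therefore
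$$\|e-\xi^h\|_{C^0([0,T];H)}\le C\varepsilon^{9/8}.$$
For fixed $s>0$, Taylor's formula gives $\mathcal R=\frac12f'''(\varphi^*)e^2+O(\varepsilon^3)$ uniformly on $\{\psi\ge s\}$. Insert these facts in (4.2), and let first $\varepsilon$ and then $s$ tend to zero. This proves (4.6). ∎

**Theorem 4.2** (Second-order sufficient condition). *Assume (A1)–(A4). Let $u^*\in\mathcal U_{\rm ad}$ satisfy $\Lambda(u^*)<\Lambda_2$ and $|\varphi^*|<1$ on $\overline\Sigma$. If (4.3) and (4.5) hold, then there are $\varepsilon_0,c>0$ such that*
$$\widehat{\mathcal J}(u)\ge\widehat{\mathcal J}(u^*)+c\|u-u^*\|_{L^2(Q)}^2\quad\text{for all }u\in\mathcal U_{\rm ad}\text{ with }\|u-u^*\|_{L^2(Q)}<\varepsilon_0.$$

*Proof.* We argue as in [2]. If the claim is false, there are admissible controls $u_j=u^*+\varepsilon_jh_j$ with $\varepsilon_j\searrow0$, $\|h_j\|_{L^2(Q)}=1$, $h_j\rightharpoonup h$, and $\widehat{\mathcal J}(u_j)\le\widehat{\mathcal J}(u^*)+o(\varepsilon_j^2)$. By (4.6) and the convexity of $G$,
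$$\mathcal L(h_j)+\frac{\varepsilon_j}2\big(\mathcal Q(h_j)+b_3\big)\le o(\varepsilon_j).$$
Condition (4.3) gives $\mathcal L(h_j)\ge\iint_Q(r^*+\kappa\lambda^*+b_3u^*)h_j\ge0$, and in the limit also $\mathcal L(h)\ge0$. Hence $\mathcal L(h_j)\to0$, and weak lower semicontinuity yields $\mathcal L(h)=0$. The sign conditions pass to the weak limit, so $h\in C_{u^*}$.

Dividing by $\varepsilon_j$, we find $\mathcal Q(h)+b_3\le0$. Since $\|h\|_{L^2(Q)}\le1$, condition (4.5) forces $h=0$. But then $b_3\le0$, a contradiction. ∎

Together with Theorem 2.3, this gives the following.

**Corollary 4.3.** *Assume (A1)–(A4), $\underline u,\overline u\in L^\infty(Q)$, and $e^{|w_0|/c_1}\in L^p(\Omega)$ for every $p<3/2$. Then every $u^*\in\mathcal U_{\rm ad}$ satisfying (4.3) and (4.5) has the quadratic growth property of Theorem 4.2.*

## 5 Sharpness of the thresholds

We call $u^*\in\mathcal U_{\rm ad}$ a *false minimizer* if it has the following properties.

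- $|\varphi^*|<1$ on $\overline\Sigma$, $\beta'(\varphi^*)$ has the Hardy property, and (4.3) holds.
- The cone $C_{u^*}$ is infinite-dimensional. For every $h\in C_{u^*}$, the integral in (4.4) converges absolutely and $\widehat J''(u^*)[h,h]\ge b_3\|h\|_{L^2(Q)}^2$.
- There are $u_j\in\mathcal U_{\rm ad}$ with $\|u_j-u^*\|_{L^\infty(Q)}\to0$ and $\widehat{\mathcal J}(u_j)<\widehat{\mathcal J}(u^*)$.

**Theorem 5.1.** *Let $\Omega,T,\tau,c_1,c_2,b_2,b_3,\kappa$ and a constant $\gamma>0$ be given. In each of the following cases, the remaining data can be chosen so that (A1)–(A4) hold, $\overline u=\underline u+1$, and the stated control exists.*

*(i) For every $\Lambda\in[\Lambda_1,\infty)$: a control $u^*\in\mathcal U_{\rm ad}$ with $\Lambda(u^*)=\Lambda$ whose state vanishes on $\overline\Sigma$ and attains the value $1$ in $Q$.*

*(ii) For every $\Lambda\in[\Lambda_2,\infty)$: a false minimizer with $\Lambda(u^*)=\Lambda$, where $w_0\in L^\infty(\Omega)$.*

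*(iii) For every $p\in[1,3/2)$: a false minimizer, where $\underline u,\overline u\in L^\infty(Q)$ and $e^{|w_0|/c_1}\in L^p(\Omega)$.*

In (iii), the data satisfy all hypotheses of the second-order theorem of [5] except $w_0\in L^\infty(\Omega)$. The proof occupies the rest of the paper.

### 5.1 Two families of states

We may assume that $0\in\Omega$, and we write $\rho=|x|$. Fix $0\le\phi\in C_c^\infty(\Omega\setminus\{0\})$ with $\int_\Omega\phi=1$. Let $\rho_1$ be so small that $B':=B_{3\rho_1}(0)\Subset\Omega\setminus\operatorname{supp}\phi$ and $|B'|\max\phi\le1/2$. Put $B=B_{\rho_1}(0)$, and take $\zeta\in C_c^\infty(B_{2\rho_1}(0))$ with $0\le\zeta\le1$ and $\zeta=1$ on $B$. Let $I=(t_1,t_2)$ with $0<t_1<t_2<T$.

Given a profile $P$ on $B'\times[0,T]$ with $c\rho^2\le P\le1/2$, we define
$$\varphi^*=\zeta(1-P)-\phi\int_\Omega\zeta(1-P),\qquad\mu^*=-\mathcal N\partial_t\varphi^*.\tag{5.1}$$
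We then define $w^*$ by (1.3), $u^*$ by (1.4), and $\varphi_0,w_0$ by (1.5). The function $\varphi^*$ has zero mean and vanishes near $\Gamma$. It equals $1-P$ in $B$ and is separated from $\pm1$ outside $B$. By Hardy's inequality, $a=\beta'(\varphi^*)$ satisfies (2.5).

Let $\mathfrak B$ denote the class of functions that are bounded together with their first time derivative.

**First family.** Given $A>0$, take $\rho_1$ small and put
$$P=A\rho^2+\varepsilon(t),\qquad\varepsilon(t)=\tfrac14e^{-1/(t_1-t)}\ \text{ for }t<t_1,\qquad\varepsilon(t)=0\ \text{ for }t\ge t_1.$$
Then $w_0$ is bounded, $w^*+c_1\ln P\in\mathfrak B$ in $B$, and $w^*\in\mathfrak B$ outside $B$. Since $0\le-\varepsilon'\le\varepsilon\ln^2\varepsilon$, we obtain
$$-C\le u^*\le C(1+\ln^2\rho).$$
As $P\to0$, also $\varepsilon'\to0$, so that uniformly
$$\mu^*+w^*=c_1\ln(2/P)+6A-2c_2+o(1).$$
Hence $\Lambda(u^*)=\Phi(A)$. The function $\Phi$ maps $[c_1/6,\infty)$ onto $[\Lambda_1,\infty)$. With $\underline u=u^*$, this proves Theorem 5.1(i). For (ii) we choose $A\ge9c_1/4$ with $\Phi(A)=\Lambda$.

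**Second family.** Here the control must be bounded, so the singular part of $w^*$ has to decay exactly like $e^{-t/\gamma}$. Given $p<3/2$, choose $k_0\in(2c_1,3c_1/p)$ and $t_3\in(0,T)$ with $k_0e^{-t_3/\gamma}>2c_1$. Take $t_2<t_3$. Let $k$ be smooth on $[0,T]$, with $k>2c_1$ everywhere and $k(t)=k_0e^{-t/\gamma}$ for $t\le t_3$. With $L=\ln(1/\rho)$, put
$$\Psi=\frac{\rho^2}6\big((k(t)-2c_1)L+c_1\ln L\big).$$
For $\rho_1$ small we have, in $B'$,
$$K\rho^2\le\Psi\le\tfrac14\quad\text{with }K:=\max\{4c_1,8c_1^2\},\qquad|\partial_t^j\Psi|\le C_j\Psi.$$
The formula $\Delta(\rho^2Z(L))=6Z-5Z'+Z''$ shows that
$$\Delta\Psi-c_1\ln\Psi-k(t)L\in\mathfrak B.\tag{5.2}$$

We must lift $\Psi$ off zero for $t\notin\overline I$ without destroying (5.2). Put $\varepsilon(t)=\varepsilon_1\operatorname{dist}(t,I)^3$ with $\varepsilon_1>0$ small, and solve
$$-\Delta Y+c_1\ln(1+Y^+/\Psi)=0\ \text{ in }B',\qquad Y=\varepsilon(t)\ \text{ on }\partial B'.\tag{5.3}$$
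The nonlinearity is nondecreasing in $Y$ and bounded by $C(1+|Y|+L)$. Monotonicity and elliptic regularity give a unique solution $Y(t)\in H^2(B')$, and $0\le Y\le\varepsilon$.

We claim that
$$Y\ge\varepsilon^{4/3}.\tag{5.4}$$
For $\varepsilon>0$, let $\sigma=\varepsilon^{2/3}$ and $y=\varepsilon(\rho+\sigma)^{1/2}$. For small $\rho_1,\varepsilon_1$ we have $\sigma^2\le y\le\varepsilon$ in $B'$. Moreover,
$$\Delta y\ge\frac{3y}{4\rho(\rho+\sigma)}\ge c_1\min\Big\{\frac y{K\rho^2},\Big(\frac y{K\rho^2}\Big)^{1/2}\Big\}\ge c_1\ln(1+y/\Psi).$$
In the middle step, the first entry of the minimum is used for $\rho\ge\sigma$ and the second for $\rho\le\sigma$. Thus $y$ is a subsolution, and (5.4) follows.

For $t\notin\overline I$, (5.4) and the implicit function theorem in $H^2(B')$ show that $Y$ is smooth in $t$. Put $b=c_1/(\Psi+Y)$ and $n=\partial_t\Psi/\Psi\in\mathfrak B$. Differentiating (5.3), we get
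$$-\Delta Y_t+b(Y_t-nY)=0,\qquad-\Delta Y_{tt}+b\Big(Y_{tt}-(nY)_t-(Y_t-nY)\frac{\Psi_t+Y_t}{\Psi+Y}\Big)=0.$$
The maximum principle first gives $|Y_t|\le|\varepsilon'|+C\varepsilon\le C\varepsilon^{2/3}$. By (5.4), it then gives $|Y_{tt}|\le C$. As $Y$ and $Y_t$ tend to zero at $t_1$ and $t_2$, we have $Y,Y_t\in\mathfrak B$ on the whole time interval. By the equations and interior estimates, $\nabla Y$ and $\Delta Y$ belong to $\mathfrak B$ on $\{\rho_1\le\rho\le2\rho_1\}$.

Finally, put
$$P=\Psi+Y-\tfrac16\big(k(t)-k_0e^{-t/\gamma}\big)\zeta_0\,\rho^2L,$$
where $\zeta_0$ is a cutoff function equal to $1$ near $0$. The last term vanishes for $t\le t_3$, while $Y\ge c$ for $t\ge t_3$. If the support of $\zeta_0$ is small enough, the modulus of that term is therefore at most $Y/2$. From (5.2) and (5.3) we obtain
$$\Delta P-c_1\ln P-k_0e^{-t/\gamma}L\in\mathfrak B.$$
Since $\partial_t\varphi^*\in\mathfrak B$, also $\mu^*\in\mathfrak B$. Thus $w^*-k_0e^{-t/\gamma}\zeta L\in\mathfrak B$. The operator $\gamma\partial_t+1$ annihilates the singular part, so $u^*\in L^\infty(Q)$. Moreover, $|w_0|\le k_0\zeta L+C$, whence $e^{|w_0|/c_1}\in L^p(\Omega)$. Assumption (A2) holds by (5.4).

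**Common properties.** From now on we consider either the first family with $A\ge9c_1/4$, or the second family. Adding a constant to $u^*$ changes none of $\varphi^*$, $w_0$ and $\mu^*+w^*$. We may therefore assume that $u^*\ge1$, and we put
$$\underline u=u^*,\qquad\overline u=u^*+1.$$
The control $u^*$ is smooth in $(\Omega\setminus\{0\})\times I$. On $B\times\overline I$, the profile $P$ is radial, $|\partial_t^jP|\le C_jP$, and
$$\frac{c_1}P\le\frac{\alpha(\alpha+1)}{\rho^2},\qquad P^2\le C\rho^{3+3\alpha}.\tag{5.5}$$
Here $\alpha=1/3$ for the first family and $\alpha=1/4$ for the second.

### 5.2 Directions with an infinite second variation

For $t\in\overline I$, let $z(t)\in1+H_0^1(B)$ solve $-\Delta z+(c_1/P)z=0$. By Hardy's inequality and the Lax–Milgram lemma, $z$ is well defined and smooth in $t$ with values in $H^1(B)$. It is radial and smooth for $x\ne0$. Comparison and (5.5) give
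$$(\rho/\rho_1)^\alpha\le z\le1.\tag{5.6}$$
Being subharmonic, $z$ is nondecreasing in $\rho$.

Fix $0\le\vartheta\in C_c^\infty(I)$ with $\vartheta\not\equiv0$, and $0\le\zeta_1\in C_c^\infty(B)$ with $\zeta_1=1$ near $0$. Put
$$q_0=\vartheta(t)\Big(\zeta_1z-\phi\int_\Omega\zeta_1z\Big).$$
Then $q_0$ is bounded and has zero mean. Since $f''(\varphi^*)-c_1/P$ is bounded in $B$, both $q_0$ and $-\Delta q_0+f''(\varphi^*)q_0$ belong to $C_c^\infty(I;H)$.

We write $\mathcal R(h)$ for the remainder in (4.2) belonging to the increment $h$.

**Lemma 5.2.** *There is a point $X_0\in(\Omega\setminus\{0\})\times I$ such that every neighborhood of $X_0$ contains the support of a measurable function $0\le h\le1$ with*
$$\lim_{s\searrow0}\frac1{s^2}\iint_Q\vartheta\,\zeta_1z\,\mathcal R(sh)=+\infty.\tag{5.7}$$

*Proof.* **The leading coefficient.** Let $h\in L^2(\Omega\times I)$ be extended by zero, and let $\xi=\xi^h$. On $\overline I$, the symmetric form associated with $-\Delta+f''(\varphi^*)$ is bounded on $V$ and continuously differentiable in $t$. Also $\xi(t_1)=0$. The standard regularity theorem for such forms [10] gives $\|\partial_t\xi\|_{L^2(\Omega\times I)}\le C\|h\|_{L^2(Q)}$. Hence $F_1:=\Delta\xi-(c_1/P)\xi$ obeys the same bound in $L^2(B\times I)$.

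Let $\langle\xi\rangle(\rho,t)$ denote the spherical mean of $\xi$. Test the equations for $\xi$ and $z$ with $z\chi$ and $\xi\chi$, respectively, where $\chi$ is a radial cutoff function, and subtract. We get
$$4\pi\rho^2z^2\,\partial_\rho\Big(\frac{\langle\xi\rangle}z\Big)=\int_{B_\rho(0)}F_1z.$$
By the monotonicity of $z$ and (5.6),
$$\big|\partial_\rho(\langle\xi\rangle/z)\big|\le C\rho^{-1/2-\alpha}\|F_1(t)\|_{L^2(B)},$$
which is integrable at $\rho=0$. So the limit $\nu_h(t)=\lim_{\rho\searrow0}\langle\xi\rangle/z$ exists for a.e. $t\in I$, and
$$|\nu_h(t)|\le C\big(\|F_1(t)\|_{L^2(B)}+\|\xi(t)\|_V\big).$$
Consequently, $\mathcal M(h)=\int_I\vartheta\nu_h\,dt$ is a bounded linear functional on $L^2(\Omega\times I)$.

This functional is not zero. Indeed, put $v=\mathcal B\partial_tq_0-\Delta q_0+f''(\varphi^*)q_0$ and $h=\gamma\partial_tv+v$. Then $\xi^h=q_0$ and $\nu_h=\vartheta$. Choose $X_0\in(\Omega\setminus\{0\})\times I$ in the essential support of the function that represents $\mathcal M$. Every neighborhood of $X_0$ then contains the support of an indicator function $h$ with $\mathcal M(h)\ne0$.

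For such $h$, we have $\vartheta\nu_h\ne0$ on a set of times of positive measure. Also $\beta''(\varphi^*)\ge cP^{-2}$ in $B$. At each of these times, (5.5), (5.6) and Jensen's inequality give, for small $\rho$,
$$z\,\beta''(\varphi^*)\langle\xi^2\rangle\ge c\,\nu_h(t)^2z^3P^{-2}\ge c\,\nu_h(t)^2\rho^{-3}.$$
It follows that
$$\iint_Q\vartheta\,\zeta_1z\,\beta''(\varphi^*)|\xi^h|^2=+\infty.\tag{5.8}$$

**The nonlinear remainder.** Let $e_s$ be the change of the state caused by $sh$. Then $e_s\to0$ uniformly, and $e_s/s$ is bounded in $L^2(0,T;V)$ by (2.1). Away from $x=0$, the state $\varphi^*$ is separated. Every weak limit of $e_s/s$ thus solves the linearized problem for test functions in $V_0$ that vanish near $0$. These are dense in $V_0$, and (2.5) holds. Hence $e_s/s\rightharpoonup\xi^h$.

For small $s$, both states take values in $[0,1]$ on $B$. Since $\beta$ is convex on $[0,1)$, we have $\mathcal R(sh)\ge0$ in $B$. For every $\rho'>0$, we also have $\mathcal R(sh)=\frac12(\beta''(\varphi^*)+o(1))e_s^2$ uniformly on $\{\rho>\rho'\}$. By weak lower semicontinuity, the lower limit in (5.7) is at least
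$$\frac12\iint_{\{\rho>\rho'\}}\vartheta\,\zeta_1z\,\beta''(\varphi^*)|\xi^h|^2.$$
Letting $\rho'\searrow0$ and using (5.8) proves the lemma. ∎

### 5.3 Choice of the cost functional

*Proof of Theorem 5.1(ii) and (iii).* We prescribe the adjoint state and read off the targets from it. Let $r_0$ solve $-\gamma\partial_tr_0+r_0=q_0$ with $r_0(T)=0$. This function is bounded. After adding a further constant to $u^*$ and to the bounds, we have
$$d_0:=r_0+b_3u^*+\kappa\ge1\quad\text{in }Q.$$
The function $d_0$ is smooth in $(\Omega\setminus\{0\})\times I$.

Choose $\chi_0,\chi_1\in C_c^\infty((\Omega\setminus\{0\})\times I)$ with values in $[0,1]$ and with small disjoint supports. We require that $\chi_0=1$ near $X_0$, that $\chi_1=1$ on a nonempty open set, and that $\chi_1$ is supported at times later than $\operatorname{supp}\vartheta$. Choose $0\le\phi_1\in C_c^\infty(\Omega\setminus\{0\})$ with $\int_\Omega\phi_1=1$ and $\phi_1=0$ on both supports.

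Let $\varrho\in C^\infty(\overline Q)$ satisfy $\|\varrho\|_{C^1(\overline Q)}\le1$ and $\varrho>0$ except at $X_0$. It will be specified at the end. Define
$$\chi=\chi_0(1-\varrho)+\chi_1,\qquad r_1=-\chi d_0+\phi_1\int_\Omega\chi d_0,\qquad q_1=r_1-\gamma\partial_tr_1.$$
The function $q_1$ is smooth and has zero mean. It is bounded independently of $\varrho$ and supported in a fixed set on which $\varphi^*$ is separated. We can thus fix $b_1>0$, independent of $\varrho$, such that $|f'''(\varphi^*)q_1|\le b_1$. Put
$$q^*=q_0+q_1,\qquad r^*=r_0+r_1,\qquad p^*=\mathcal Nq^*,$$
$$\varphi_\Omega=\varphi^*(T),\qquad\varphi_Q=\varphi^*-\frac1{b_1}\big(-\mathcal B\partial_tq^*-\Delta q^*+f''(\varphi^*)q^*\big).$$
Then (A4) holds, and $(p^*,q^*,r^*)$ is the solution of (4.1).

**Stationarity and coercivity.** Since $u^*\ge1$, we have $\lambda^*=1$ and
$$d:=r^*+b_3u^*+\kappa=(1-\chi)d_0+\phi_1\int_\Omega\chi d_0\ge0.$$
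As $u^*=\underline u$, this is (4.3). Up to a null set, $\{d=0\}=\{\chi_1=1\}$. Thus $C_{u^*}$ consists of all nonnegative $h\in L^2(Q)$ that vanish outside $\{\chi_1=1\}$, and it is infinite-dimensional. For such $h$, the function $\xi^h$ vanishes at all times in $\operatorname{supp}\vartheta$, so $q_0\xi^h=0$. Therefore
$$\widehat J''(u^*)[h,h]\ge\iint_Q\big(b_1-f'''(\varphi^*)q_1\big)|\xi^h|^2+b_3\|h\|_{L^2(Q)}^2\ge b_3\|h\|_{L^2(Q)}^2.$$

**Failure of local optimality.** Let $U_j$ be the space-time ball of radius $1/j$ around $X_0$. For large $j$ we have $d=\varrho\,d_0$ on $U_j$. Let $h_j$ be given by Lemma 5.2, with support in $U_j$.

The function $q^*-\vartheta\zeta_1z$ is bounded and supported where $\varphi^*$ is separated. By (4.2), (2.1) and the uniform convergence of the states, there are $s_0\in(0,1)$ and $C_0>0$ such that
$$\widehat{\mathcal J}(u^*+sh_j)-\widehat{\mathcal J}(u^*)\le C_0\,s\sup_{U_j}\varrho+C_0s^2-\iint_Q\vartheta\,\zeta_1z\,\mathcal R(sh_j)\quad\text{for }0<s<s_0.$$
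Both $s_0$ and $C_0$ are independent of $j$ and $\varrho$, and the last integral does not depend on $\varrho$. By (5.7), we can choose $s_j<\min\{s_0,1/j\}$ for which this integral is at least $(C_0+2)s_j^2$.

It remains to choose $\varrho$ such that $\sup_{U_j}\varrho\le s_j/C_0$ for all large $j$. For each large $i$, let $\varrho_i\ge0$ be smooth and vanish exactly on $\overline{U_i}$. Scale it so that
$$\|\varrho_i\|_{C^i(\overline Q)}\le2^{-i}\min\big\{1,\ \min_{j\le i}s_j/C_0\big\}.$$
Then $\varrho=\sum_i\varrho_i$ has all the required properties, because only the terms with $i>j$ contribute on $U_j$.

The controls $u_j=u^*+s_jh_j$ are admissible, converge uniformly to $u^*$, and satisfy
$$\widehat{\mathcal J}(u_j)\le\widehat{\mathcal J}(u^*)-s_j^2.$$
So $u^*$ is a false minimizer. The first family proves (ii), and the second proves (iii). ∎

## References

[1] H. Brezis, W. A. Strauss, Semi-linear second-order elliptic equations in $L^1$, *J. Math. Soc. Japan* **25** (1973), 565–590.

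[2] E. Casas, C. Ryll, F. Tröltzsch, Second order and stability analysis for optimal sparse control of the FitzHugh–Nagumo equation, *SIAM J. Control Optim.* **53** (2015), 2168–2202.

[3] P. Colli, J. Sprekels, Optimal control of an Allen–Cahn equation with singular potentials and dynamic boundary condition, arXiv:1212.2359.

[4] P. Colli, J. Sprekels, Second-order optimality conditions for the sparse optimal control of nonviscous Cahn–Hilliard systems, arXiv:2406.02384.

[5] P. Colli, J. Sprekels, F. Tröltzsch, Optimality conditions for sparse optimal control of viscous Cahn–Hilliard systems with logarithmic potential, arXiv:2402.18506.

[6] P. Colli, M. H. Farshbaf-Shaker, G. Gilardi, J. Sprekels, Second-order analysis of a boundary control problem for the viscous Cahn–Hilliard equation with dynamic boundary condition, arXiv:1410.8443.

[7] J. Dolbeault, M. J. Esteban, A. Laptev, Spectral estimates on the sphere, *Anal. PDE* **7** (2014), 435–460.

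[8] J. C. Dunn, On second order sufficient conditions for structured nonlinear programs in infinite-dimensional function spaces, in: *Mathematical Programming with Data Perturbations* (A. Fiacco, ed.), Marcel Dekker, New York, 1998, 83–107.

[9] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Math. 840, Springer, Berlin, 1981.

[10] J.-L. Lions, *Équations différentielles opérationnelles et problèmes aux limites*, Springer, Berlin, 1961.

[11] R. O'Neil, Convolution operators and $L(p,q)$ spaces, *Duke Math. J.* **30** (1963), 129–142.

[12] C.-C. Poon, Unique continuation for parabolic equations, *Comm. Partial Differential Equations* **21** (1996), 521–539.

[13] J. Simon, Compact sets in the space $L^p(0,T;B)$, *Ann. Mat. Pura Appl.* (4) **146** (1987), 65–96.

[14] J. Sprekels, F. Tröltzsch, Second-order sufficient conditions for sparse optimal control of singular Allen–Cahn systems with dynamic boundary conditions, *Discrete Contin. Dyn. Syst. Ser. S* **16** (2023).

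[15] J. Sprekels, F. Tröltzsch, Second-order sufficient conditions in the sparse optimal control of a phase field tumor growth model with logarithmic potential, *ESAIM Control Optim. Calc. Var.* **30** (2024).

[16] J. L. Vázquez, E. Zuazua, The Hardy inequality and the asymptotic behaviour of the heat equation with an inverse-square potential, *J. Funct. Anal.* **173** (2000), 103–153.
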